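# Streaming Sliced Optimal Transport with Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming estimators of the sliced Wasserstein (SW) distance come with additive error bounds, which say nothing about distances that are small compared with the diameter of the data. We determine how much memory a *relative* error costs. For two streams of $n$ samples in arbitrary order, polylogarithmic memory suffices at order $p=1$, but every order $p>1$ requires $\Omega(n)$ bits in one pass, even on the line. A few more passes change the answer. For $1<p\le2$ and any fixed dimension, three passes give relative error $\epsilon\ge n^{-1/2}$ with $\widetilde O(n^{1-1/p}\epsilon^{-2/p})$ bits, and no constant number of passes does better. The memory complexity of $SW_2$ is therefore $\widetilde\Theta(\sqrt n/\epsilon)$. A Johnson–Lindenstrauss lemma for SW preserves the exponent of $n$ in high dimension. The algorithm also handles nonlinear slices, for which we show that its third pass is necessary. On the line, we obtain the tight trade-off between memory and accuracy for every $p>1$ and every constant number of passes.

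## 1. Introduction

The SW distance (Bonneel et al., 2015) compares two distributions by averaging transport costs between their one-dimensional projections. Each cost is found by sorting, which is fast but requires the whole dataset. Nguyen (2026) removed this requirement with Stream-SW, which keeps a quantile sketch of size $k$ (Karnin et al., 2016) for each of $L$ projections. On data of diameter $R$, its error for $SW_p^p$ is $O(R^p(k^{-1}+L^{-1/2}))$.

Other compact estimators also have additive errors. Basu and Chanda (2025) summarize distribution functions under assumptions on the data. Vauthier et al. (2026) evaluate them at random thresholds, and Akbari et al. (2026) quantize each projection offline. However, nearest-neighbor classification, the late steps of a gradient flow and the detection of a slight change all involve small distances. For them, an error proportional to the distance would be more useful.

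Such a guarantee is well known for $p=1$ on the line, where the distance is the $\ell_1$ norm of a linear function of the stream (Indyk, 2006; see Yousefi and Ostrovsky, 2014). One might expect the same for $p=2$. Unlike $W_2$ in $\mathbb R^3$, which has no constant-size sketch (Andoni et al., 2016), $SW_2$ is a Hilbert distance between quantile functions. Hence $O(\epsilon^{-2})$ linear measurements of these functions estimate it (Alon et al., 1999). But quantiles are not linear in the stream. This leaves the question: *how much memory does it take to estimate SW from streams to within a multiplicative factor?*

We answer it for $1\le p\le2$ in every dimension, and for all $p$ on the line. We are not aware of an earlier sublinear-memory algorithm with constant relative error for any $p>1$. We make three contributions.

1. We write the transport cost as a sum over intervals, and show that a small random sample turns the search for the contributing intervals into a linear sketching problem. This gives optimal one-pass and two-pass algorithms on the line.

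2. We give a three-pass algorithm for $1<p\le2$ whose memory is polylogarithmic in the number of slices. This matters because relative error can require nearly $n^{p-1}$ Monte Carlo directions. We also prove that a random projection to dimension $O(\epsilon^{-2}\log^3n)$ preserves SW.

3. We prove matching lower bounds. For general slicing maps and $p=2$, we also show that two passes still need $\Omega(n)$ bits, while three need only $\widetilde O(\sqrt n)$.

| Setting | Passes | Relative error $\epsilon$ | Factor $\alpha$ |
|---|---|---|---|
| line, $p>1$ | 1 | $n$ | $n/\alpha^{p/(p-1)}$ |
| line, $p>1$ | any constant $\ge2$ | $n^{1-1/p}\epsilon^{-2/p}$ | $n^{1-1/p}/\alpha$ |
| fixed $d$, $1<p\le2$ | 1 | $n$ | at least $n/\alpha^{p/(p-1)}$ |
| fixed $d$, $1<p\le2$ | any constant $\ge3$ | $n^{1-1/p}\epsilon^{-2/p}$ | $n^{1-1/p}/\alpha$ |

*Table 1. Optimal memory up to logarithmic factors, for $n^{-1/2}\le\epsilon\le1/2$ and $2\le\alpha\le n^{1-1/p}$.*

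**Organization.** Section 2 fixes the model. Section 3 develops the sketch and applies it first to the line and then to SW. Section 4 contains the lower bounds, and Section 5 lists the cases left open. All proofs are in the Appendix.

**Notations.** The order $p$ is fixed, and $c,C>0$ depend only on $p$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide such constants and powers of the logarithms of the parameters. We write $\phi\sharp\mu$ for a pushforward, $\theta\sharp\mu$ for the pushforward under $x\mapsto\theta^\top x$, and $x_+=\max\{x,0\}$. Throughout, $n\ge2$, $0<\epsilon\le1/2$ and $2\le\alpha\le n^{1-1/p}$.

## 2. Preliminaries

**One-dimensional optimal transport.** For uniform measures on $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$, we have $nW_p^p=\sum_i|J_i|^p$. Here the *segment* $J_i$ is the closed interval with endpoints $a_i$ and $b_i$. We put
$$A(x)=\#\{i:a_i\le x\},\qquad B(x)=\#\{i:b_i\le x\},\qquad D=A-B.$$
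In particular, $\sum_i|J_i|=\int|D|$.

**Sliced Wasserstein distance.** Let $\mu_n,\nu_n$ be the empirical measures of $x_1,\dots,x_n$ and $y_1,\dots,y_n$. Then $SW_p^p(\mu_n,\nu_n)=\mathbb E\,W_p^p(\theta\sharp\mu_n,\theta\sharp\nu_n)$, with $\theta$ uniform on $\mathbb S^{d-1}$. We assume that the coordinates are integers in $[-\Delta,\Delta]$.

We also consider samples described by $\beta$ bits, together with arbitrary *slicing maps* $\phi_1,\dots,\phi_L$, as in generalized SW (Kolouri et al., 2019). The maps take values in $\{0,\dots,R\}$ and can be evaluated in $\widetilde O(\beta)$ bits. The cost is
$$V=n\sum_{l=1}^LW_p^p(\phi_l\sharp\mu_n,\phi_l\sharp\nu_n).\tag{1}$$
Either $V=0$ or $1\le V\le nLR^p$. The line is the case $L=1$.

**Streaming model.** The $2n$ labeled samples arrive in an arbitrary interleaved order, and $n$ is known. Algorithms must succeed with probability at least $2/3$. A number $\widehat V$ is an *$\epsilon$-estimate* of a cost $V$ if $|\widehat V-V|\le\epsilon V$. It is an *$\alpha$-approximation* if $V\le\widehat V\le\alpha^pV$, which is a factor $\alpha$ for the distance.

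We use two known one-pass sketches of an integer vector $v$ under increments and decrements. Each has arbitrarily small constant failure probability.

- **(F1)** $\widetilde O(\epsilon^{-2})$ bits give an $\epsilon$-estimate of $\|v\|_1$ (Indyk, 2006).
- **(F2)** $\widetilde O(m)$ bits give all prefix sums of $v$ within $\|v\|_1/m$ (Cormode and Muthukrishnan, 2005).

Applied to the functions $D$ of all slices, (F1) settles (1) for $p=1$. It also detects $V=0$ for every $p$, so we assume $V\ge1$ below.

## 3. Streaming Sliced Optimal Transport with Relative Error

### 3.1 Window Sketch

**Definition 1.** Let $p>1$. A *window* $e$ is a slice together with an interval $I=[s,s+\ell]\subseteq[0,R]$, where $s$ and $\ell\ge1$ are integers. The set of windows is $\mathcal E$, so $|\mathcal E|\le LR^2$. Let $h_e(x)=\frac2\ell\operatorname{dist}(x,\mathbb R\setminus I)$ be the tent of height one over $I$. The *weight*, *crossing number*, *flux* and *crowding* of $e$ are
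$$w_e=\ell^p-2(\ell-1)^p+(\ell-2)_+^p,\qquad K_e=\#\{i:I\subseteq J_i\},$$
$$Z_e=\frac{2p}{\ell}\int D(x)\,h_e(x)^{p-1}dx,\qquad N_e=\sum_ih_e(a_i)^p .$$

If a window is known in advance, four counters determine its crossing number:
$$K_e=\big(A(s)-B(s+\ell-1)\big)_++\big(B(s)-A(s+\ell-1)\big)_+ .\tag{2}$$
The difficulty is to find the windows with $K_e>0$. The flux is linear in the stream, but it does not distinguish one long segment from many short ones. Crowding supplies the missing information: if one segment crosses a window, monotonicity forces every sample inside the window to leave it.

**Proposition 1.** *Let $t\ge1$, and let the numbers $\kappa_e$ satisfy*
$$\max\{1,N_e/t\}\le\kappa_e\le1+N_e .\tag{3}$$
*Put $\psi_e=\min\{|Z_e|,\,|Z_e|^p\kappa_e^{1-p}\}$. Then:*

*(i) $V=\sum_ew_eK_e$;*

*(ii) if $K_e>0$, then $|Z_e|\ge\max\{K_e,\kappa_e\}$;*

*(iii) $\sum_ew_e\psi_e\le C\,t^{p-1}\log(2R)\,V$.*

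Part (i) is a discrete form of a formula of Bobkov and Ledoux (2019), which Vauthier et al. (2026) also use. Parts (ii) and (iii) are the new ingredient. They show that linear measurements, scaled by rough crowding estimates, dominate the cost window by window and exceed it in total by only $\widetilde O(t^{p-1})$. Appendix A.1 contains the proof. One sample provides these estimates for all slices at once.

**Proposition 2.** *From $m\le n$ independent uniform draws among $x_1,\dots,x_n$, one can compute numbers $\kappa_e$ that, with probability at least $0.99$, satisfy (3) for all $e$ with $t=O(\frac nm\log(2|\mathcal E|))$.*

**Sampling windows.** We use threshold sampling (Duffield et al., 2005). Fix a prime $P\in[|\mathcal E|,2|\mathcal E|]$. Let the $u_e$ be pairwise independent and uniform on $\{0,\frac1P,\dots,\frac{P-1}P\}$, which takes $O(\log P)$ bits. Given $\eta>0$, the *thresholds* are $\tau=\eta2^j$ for integers $0\le j\le\log_2(nLR^p)$. A window is *selected at $\tau$* if $\tau u_e<w_eK_e$. With $\pi_e$ the probability of this event, which is computable from $K_e$, set
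$$H_\tau=\sum_{e\text{ selected at }\tau}w_eK_e/\pi_e .$$

**Proposition 3.** *With probability at least $0.96$, the following holds for all thresholds $\tau\le\eta V$. If $\eta=\epsilon^2/100$, then $H_\tau$ is an $\epsilon$-estimate of $V$. If $\eta=\alpha^p/422\ge1$, then $2H_\tau+400\tau$ is an $\alpha$-approximation.*

When $\alpha^p<422$, we multiply a $\frac13$-estimate by $\frac32$ instead. Thus $\eta$ is always of order $\epsilon^2$ or $\alpha^p$.

**Finding the selected windows.** As in precision sampling (Andoni et al., 2011), we rescale a vector so that the selected entries become large. A variant of CountSketch (Charikar et al., 2002) then lists them. Write $\Xi(v)=\sum_e\min\{1,v_e^2\}$.

**Proposition 4.** *For every capacity $k\ge1$, there is a linear sketch of $v\in\mathbb R^{\mathcal E}$ with $O(k\log(2|\mathcal E|/\delta))$ counters that defines a list of windows. With probability at least $1-\delta$, the list contains every $e$ with $|v_e|\ge1$, and its size is at most $16k$ if $\Xi(v)\le k$.*

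The first guarantee holds even when $\Xi(v)>k$, so a short list can always be trusted. Propositions 2–4 are proved in Appendix A.2.

### 3.2 Streaming One-dimensional Wasserstein Estimation

On a single slice, (F2) recovers the flux of every long window. The short windows can be sketched without knowing their crowding. The sample and the sketches can therefore be built in the same pass.

**Theorem 1.** *Let $d=1$ and $p>1$. One pass gives an $\alpha$-approximation of $W_p^p$ with $\widetilde O(n/\alpha^{p/(p-1)})$ bits. Two passes give an $\alpha$-approximation with $\widetilde O(n^{1-1/p}/\alpha)$ bits, and an $\epsilon$-estimate with $\widetilde O(n^{1-1/p}\epsilon^{-2/p})$ bits.*

Appendix A.3 contains the proof.

### 3.3 Streaming Sliced Wasserstein Estimation

**Why slices cannot be treated separately.** In the plane, give $\mu_n$ the point $(0,0)$ and $\nu_n$ the point $(1,0)$. Give both the points $(0,\pm y)$, where $y$ runs through $\frac1k,\frac2k,\dots,1$ and then through the powers of $1+\frac1k$ up to a last value $H$. Then $n=O(k\log(2H))$.

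In direction $\theta$, the cost $nW_p^p$ is the sum of the $p$-th powers of the gaps into which the shared points cut the interval from $0$ to $\theta_1$. If $H|\theta_2|\ge1$, every gap is at most $1/k$, so the cost is at most $k^{1-p}$. If $H|\theta_2|\le\frac14$, one gap is at least $\frac12$. Take $H$ close to $ck^{p-1}$. Then all but a fraction $O(1/H)$ of the directions cost less than a tenth of the mean.

A Monte Carlo average thus needs $\Omega((n/\log n)^{p-1})$ directions, which is nearly linear for $p=2$. We instead put all slices into the same sketches.

**Definition 2.** The *three-pass estimator* with sample size $m$ and capacity $k$ proceeds as follows.

1. Draw the sample of Proposition 2, which defines the $\kappa_e$.
2. For each threshold $\tau$, apply Proposition 4 to the vector
$$v^\tau_e=\frac{Z_e}{\max\{\kappa_e,\ \tau u_e/w_e\}} .$$
Let $\tau^*$ be the smallest threshold whose list has at most $16k$ windows.
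3. Compute $K_e$ by (2) for the windows on that list, and output the estimate of Proposition 3 at $\tau^*$.

**Theorem 2.** *Let $1<p\le2$. For arbitrary slicing maps and suitable $m,k$, the three-pass estimator succeeds with probability at least $0.9$. It uses $\widetilde O(\beta+(n\beta)^{1-1/p}\epsilon^{-2/p})$ bits for an $\epsilon$-estimate of (1), and $\widetilde O(\beta+(n\beta)^{1-1/p}/\alpha)$ bits for an $\alpha$-approximation.*

Appendix A.4 contains the proof. Since $L$ enters only through its logarithm, we can afford enough directions to approximate the integral over the sphere. In high dimension, the next result reduces the cost of storing a sample.

**Proposition 5.** *Let $1\le p\le2$, and let $\mu_n,\nu_n$ be empirical measures on $n$ points of $\mathbb R^d$ each. Let $G\in\mathbb R^{d'\times d}$ and $g\in\mathbb R^d$ be standard Gaussian, with $d'\ge C\epsilon^{-2}\log^3n$. With probability at least $0.95$, $SW_p^p(G\sharp\mu_n,G\sharp\nu_n)$ is an $\epsilon$-estimate of $\mathbb E\|g\|_2^p\cdot SW_p^p(\mu_n,\nu_n)$.*

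Thus polylogarithmically many random directions span a good subspace, although they can be a bad sample themselves.

**Theorem 3.** *Let $1<p\le2$ and $d\ge1$. Three passes give an $\alpha$-approximation of $SW_p^p(\mu_n,\nu_n)$ with $\widetilde O(d+n^{1-1/p}/\alpha)$ bits, and an $\epsilon$-estimate with*
$$\widetilde O\Big(\min\big\{d+(nd)^{1-1/p}\epsilon^{-2/p},\ (d+n^{1-1/p})\,\epsilon^{-2}\big\}\Big)$$
*bits. For $p=1$, one pass and $\widetilde O(d+\epsilon^{-2})$ bits suffice.*

Proposition 5 and Theorem 3 are proved in Appendices A.5 and A.6.

**Computational complexities.** The memory bounds include all stored randomness and depend on $\Delta$ only through $\log\Delta$. We have not optimized time. Each update loops over all windows, which takes time polynomial in $n,d,\Delta$ and $1/\epsilon$. The algorithms settle the memory requirement, but they are not practical substitutes for Stream-SW.

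## 4. Lower Bounds

### 4.1 Bounds in Every Dimension

The hard instances use the fact that, for $p>1$, samples shared by the two streams do not cancel. Moving one sample a distance $t$ costs $t^p$. If both streams also contain the $t-1$ integer points in between, the cost drops to $t$.

**Theorem 4.** *Let $p>1$, $d\ge1$ and $\Delta\ge2n$. Consider an algorithm for $SW_p^p$ with $r$ passes and $M$ bits of memory.*

*(i) If $r=1$, an $\alpha$-approximation requires $M=\Omega(n/\alpha^{p/(p-1)})$, and an $\epsilon$-estimate requires $M=\Omega(n)$.*

*(ii) An $\alpha$-approximation requires $rM=\Omega(n^{1-1/p}/\alpha)$.*

*(iii) An $\epsilon$-estimate requires $rM=\Omega\big(\min\{n,\,n^{1-1/p}\epsilon^{-2/p}\}/\log n\big)$.*

Appendix A.7 contains the proof. Theorems 1, 3 and 4, together with the option of storing the input, give Table 1.

### 4.2 Necessity of the Third Pass

**Theorem 5.** *Let $1<p\le2$. There are slicing maps with $\beta=O(\log n)$, $L\le n^2$ and $R\le n$ for which every two-pass $\epsilon$-estimate of (1) with $\epsilon\le c$ requires $\Omega(n^{p-1})$ bits.*

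Appendix A.8 contains the proof. Since $p-1>1-1/p$, Theorem 2 is false with two passes. For $p=2$, it improves on every two-pass algorithm for these maps from $n$ to $\widetilde O(\sqrt n)$.

## 5. Conclusion

Relative error separates $SW_1$ from every higher order. For $1<p\le2$, one pass needs linear memory, three passes need about $n^{1-1/p}$ bits, and a larger constant number of passes does not help.

For $d\ge2$, we leave open the orders $p>2$, the one-pass trade-off for large $\alpha$, and whether two passes suffice for uniform *linear* slices. Our upper bounds assume streams of equal length. Our lower bounds concern worst-case streams and do not address i.i.d. samples.

# Supplement

## A. Proofs

### A.1 Proof of Proposition 1

It suffices to treat one slice. Write $w_\ell$ for the weight of a window of length $\ell$. Taylor's formula and telescoping give, for every integer $j\ge1$,
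$$0<w_\ell\le C\ell^{p-2},\qquad\sum_{\ell\le j}w_\ell=j^p-(j-1)^p\le pj^{p-1}.\tag{4}$$

**Part (i).** A segment of length $j$ contains $j-\ell+1$ windows of each length $\ell\le j$. By (4), $\sum_{\ell\le j}(j-\ell+1)w_\ell=j^p$. Now sum over the segments.

**Part (ii).** Write $h=h_e$ and $\gamma_i=\frac{2p}\ell\int_{J_i}h^{p-1}$, so that $Z_e=\sum_i\operatorname{sign}(b_i-a_i)\gamma_i$. After a reflection if necessary, some $j$ has $a_j\le s$ and $b_j\ge s+\ell$. Then $a_i\le s$ for $i\le j$, and $b_i\ge s+\ell$ for $i\ge j$. Hence every segment that meets the interior of $I$ has $a_i<b_i$, and $Z_e=\sum_i\gamma_i$.

A segment containing $I$ has $\gamma_i=2$. If $a_i$ lies in the interior of $I$, then $i>j$, and so
$$\gamma_i=\frac{2p}\ell\int_{a_i}^{s+\ell}h^{p-1}\ge h(a_i)^p .$$
Indeed, equality holds on the right half of $I$, and $\gamma_i\ge1$ on the left half. Thus $Z_e\ge2K_e+N_e\ge\max\{K_e,\kappa_e\}$.

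**Part (iii).** Put $\delta_i=\min\{1,|J_i|/\ell\}$ and $\rho_e=\sum_{i:J_i\cap I\ne\emptyset}\delta_i^p$. We have $|J_i\cap I|\le\ell\delta_i$, and $h\le h(a_i)+2\delta_i$ on $J_i$. By Hölder's inequality,
$$|Z_e|\le2p\sum_{i:J_i\cap I\neq\emptyset}\delta_i\big(h(a_i)+2\delta_i\big)^{p-1}\le C\rho_e^{1/p}(N_e+\rho_e)^{1-1/p}.$$
If $N_e\le\rho_e$, then $|Z_e|\le C\rho_e$. Otherwise $|Z_e|^p\le C\rho_eN_e^{p-1}\le C\rho_e(t\kappa_e)^{p-1}$. In both cases $\psi_e\le Ct^{p-1}\rho_e$.

A segment of length $j\ge1$ meets at most $\ell+j+1$ windows of length $\ell$. By (4), its contribution to $\sum_ew_e\rho_e$ is at most
$$3j\sum_{\ell\le j}w_\ell+\sum_{j<\ell\le R}C\ell^{p-2}\cdot2\ell\cdot(j/\ell)^p\le Cj^p\log(2R).$$
Summing over the segments proves (iii). ∎

### A.2 Proofs of Propositions 2–4

**Proposition 2.** Let $\widehat N_e$ be $n/m$ times the sum of $h_e^p$ over the projected sample, and let $t_0=\frac{2n}m\ln(200|\mathcal E|)$. By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with mean $z$ is within $z/2+2y$ of $z$ with probability at least $1-2e^{-y}$. Hence, with probability at least $0.99$,
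$$|\widehat N_e-N_e|\le N_e/2+t_0\quad\text{for all }e.$$
Set $\kappa_e=\max\{1,\frac23(\widehat N_e-t_0)\}$. Then $\kappa_e\le\max\{1,N_e\}$ and $N_e\le2(\widehat N_e+t_0)\le(3+4t_0)\kappa_e$. ∎

**Proposition 3.** We have $\mathbb EH_\tau=V$ and $\pi_e\ge\min\{1,w_eK_e/\tau\}$. By pairwise independence,
$$\operatorname{Var}H_\tau=\sum_{e:K_e>0}(w_eK_e)^2\frac{1-\pi_e}{\pi_e}\le\tau V.$$
Chebyshev's inequality and a geometric sum give
$$\mathbb P\big(\exists\,\tau\le\tau_1:|H_\tau-V|>y\big)\le2\tau_1V/y^2 .$$
For the first claim, take $(\tau_1,y)=(\eta V,\epsilon V)$. For the second, take $(\eta V,10\eta V)$ and $(V/400,V/2)$, each of which fails with probability at most $0.02$. The former gives $2H_\tau+400\tau\le422\eta V$. The latter gives $2H_\tau\ge V$ whenever $400\tau\le V$. ∎

**Proposition 4.** A *row* of the sketch hashes the windows pairwise independently into $Q\in[272k,544k]$ buckets, with $Q$ a power of two. Each bucket stores the sum of its entries, multiplied by 4-wise independent signs. The row *flags* $e$ if the value $Y$ of the bucket of $e$ has $|Y|\ge\frac12$.

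Suppose $|v_e|\ge1$. Given the hash function, $\mathbb EY^2\ge1$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $e$ is flagged with probability at least $3/16$.

Suppose $|v_e|\le\frac14$ and $\Xi(v)\le k$. An entry of magnitude at least $1$ shares the bucket of $e$ with probability at most $k/Q$. The remaining entries other than $e$ contribute a sum with second moment at most $k/Q$. So $e$ is flagged with probability at most $17k/Q\le1/16$.

Take $O(\log(2|\mathcal E|/\delta))$ independent rows, and list the windows flagged by at least an eighth of them. By Hoeffding's inequality, with probability at least $1-\delta$, all windows of the first kind are listed and none of the second kind is. Finally, at most $16\Xi(v)$ entries exceed $\frac14$ in magnitude. The list can be enumerated from the sketch, so a long list need not be stored. ∎

**A bound used below.** A nonincreasing function $F:[0,\infty)\to[0,1]$ satisfies $\mathbb EF(u_e)\le1/P+\int_0^\infty F$. Evaluating the integral gives, for $z\in\mathbb R$ and $\kappa\ge1$,
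$$\mathbb E\min\Big\{1,\frac{z^2}{\max\{\kappa,\tau u_e/w_e\}^2}\Big\}\le\frac1P+\frac{2w_e}\tau\min\Big\{|z|,\frac{z^2}\kappa\Big\}.\tag{5}$$
We write $\tau_0$ for the threshold in $(\eta V/2,\eta V]$.

**Precision.** Logarithmically many bits per number suffice. The weights can be replaced by rationals with polynomially small relative error. The sketch can be applied to $2v$, with increments rounded so that each entry errs by at most $1/|\mathcal E|$. Entries with $|v_e|\ge1$ then remain at least $1$ in magnitude, and $\Xi$ grows to at most $8\Xi(v)+2$. Only constants change, so we use exact numbers below.

### A.3 Proof of Theorem 1

Let $S=\int|D|=\sum_i|J_i|$. Hölder's inequality gives $S^p\le n^{p-1}V$. Fix $m\le n$. If a choice of $m$ below exceeds $n$, we store the input instead.

In the first pass, draw the sample of Proposition 2 and compute $\widehat S\in[S,2S]$ by (F1). By (F2) and linear interpolation, also approximate $\Phi(x)=\int_0^xD$ uniformly within $S/m$. This takes $\widetilde O(m)$ bits. We condition on the success of these steps.

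Let $\lambda$ be the integer power of two in $[16p\widehat S/m,\,32p\widehat S/m)$. Call a window *short* if $\ell\le\lambda$, and *long* otherwise.

**Short windows.** By (2), $K_e\le|D(s)|$. By (4),
$$\sum_{e\text{ short}}w_e|D(s)|\le p\lambda^{p-1}\widehat S\le CS^p/m^{p-1}\le C(n/m)^{p-1}V.$$

**Long windows.** We have $Z_e=-\frac{2p}\ell\int\Phi\,d(h_e^{p-1})$, and $h_e^{p-1}$ has total variation $2$. So we know a number $\widehat Z_e$ within $4pS/(m\ell)\le\frac14$ of $Z_e$. Put $\overline K_e=|\widehat Z_e|+\frac14$ if this number is at least $\kappa_e$, and $\overline K_e=0$ otherwise.

Proposition 1(ii) gives $K_e\le\overline K_e$. If $\overline K_e>0$, then $|Z_e|\ge\overline K_e-\frac12\ge\overline K_e/2\ge\kappa_e/2$, and hence $\overline K_e\le2^p\psi_e$.

**One pass.** These bounds and Proposition 1 show that
$$U=p\lambda^{p-1}\widehat S+\sum_{e\text{ long}}w_e\overline K_e$$
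satisfies $V\le U\le\Gamma V$, with a known $\Gamma=\widetilde O((n/m)^{p-1})$. Some $m=\widetilde O(n/\alpha^{p/(p-1)})$ gives $\Gamma\le\alpha^p$.

**Two passes.** During the first pass, also sketch the vector
$$v_e=D(s)/\max\{1,\tau u_e/w_e\},\qquad e\text{ short},$$
with capacity $k=\lceil100(2+4\Gamma/\eta)\rceil$. Do so for every threshold and for each of the logarithmically many possible values of $\lambda$. After the pass, keep the sketches for the correct $\lambda$.

A selected short window has $|v_e|\ge1$, so it is listed. Add to each list the long windows with $\tau u_e<w_e\overline K_e$. Every list now contains all the windows selected at its threshold.

At $\tau_0$, (5) shows that $\Xi(v)$ plus the number of added windows has expectation at most $2+2U/\tau_0\le k/100$. So, with probability at least $0.99$ and barring a sketch failure, this list has at most $17k$ windows.

In the second pass, evaluate (2) on the list of the smallest threshold that has at most $17k$ windows. That threshold is at most $\tau_0$, so Proposition 3 applies. The memory is $\widetilde O(m+(n/m)^{p-1}/\eta)$, and we take $m=\lceil n^{1-1/p}\eta^{-1/p}\rceil$. ∎

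### A.4 Proof of Theorem 2

Condition on a sample for which (3) holds. The denominators of $v^\tau$ are known before the second pass. For a window $e$ in slice $l$, an arriving sample $x$ changes $Z_e$ by $\pm\frac{2p}\ell\int_{\phi_l(x)}^\infty h_e^{p-1}$, with the sign given by its label. So the sketches can be maintained.

If $e$ is selected at $\tau$, then $K_e>\tau u_e/w_e\geq 0$, and Proposition 1(ii) gives $|v^\tau_e|\ge1$. Choose $\delta$ so that all sketches succeed together with probability at least $0.99$. Then every list contains all the windows selected at its threshold, and the third pass computes $H_{\tau^*}$ exactly.

Because $p\le2$, we have $\min\{|Z_e|,Z_e^2/\kappa_e\}\le\psi_e$. This is the only use of that restriction. By (5) and Proposition 1(iii),
$$\mathbb E\,\Xi(v^{\tau_0})\le1+\frac2{\tau_0}\sum_ew_e\psi_e\le1+\frac{4\Gamma}\eta,$$
with a known $\Gamma=\widetilde O((n/m)^{p-1})$. Take $k=\lceil100(1+4\Gamma/\eta)\rceil$. With probability at least $0.99$, we have $\Xi(v^{\tau_0})\le k$, and then $\tau^*\le\tau_0$. Proposition 3 now gives the stated accuracy. The failure probabilities, including that of the test for $V=0$, sum to less than $0.1$.

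The memory is $\widetilde O(m\beta+(n/m)^{p-1}/\eta)$. With $m=\lceil(n^{p-1}/(\eta\beta))^{1/p}\rceil$, this is $\widetilde O(\beta+(n\beta)^{1-1/p}\eta^{-1/p})$. If $m>n$, storing the input meets the same bound. ∎

### A.5 Proof of Proposition 5

Assume $\mu_n\ne\nu_n$. Put $f(g)=nW_p^p(g\sharp\mu_n,g\sharp\nu_n)$, so that $\mathbb Ef=n\,\mathbb E\|g\|_2^p\,SW_p^p(\mu_n,\nu_n)$. Norms of $f$ refer to the Gaussian measure.

**Moments.** Let $T=\min_\sigma\sum_i\|x_i-y_{\sigma(i)}\|_2^p$ over permutations $\sigma$. Projecting an optimal matching and using Minkowski's inequality gives $\|f\|_2\le\sqrt3\,T$.

For the other direction we use a union bound, in the manner of Carrière et al. (2017). With probability at least $\frac12$, all pairs satisfy $|g^\top(x_i-y_j)|\ge\|x_i-y_j\|_2/(2n^2)$. Therefore
$$\|f\|_1\ge T/(8n^4),\qquad\|f\|_2\le\Lambda\|f\|_1,\qquad\Lambda=14n^4.\tag{6}$$

**Variance.** Klartag and Regev (2011) used hypercontractivity to show that random subspaces sample well, and we follow that idea. Normalize $\|f\|_1=1$. Let $\varphi(\rho)=\mathbb Ef(g)f(g')$ for standard Gaussian vectors with correlation $\rho$. Since $f$ is even, its Hermite expansion gives
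$$\varphi(\rho)=1+\sum_{j\ge1}c_j\rho^{2j},\qquad c_j\ge0 .$$
Nelson's (1973) inequality gives $\varphi(r)\le\|f\|_{1+r}^2$ for $0\le r\le1$. Interpolation between $L^1$ and $L^2$ bounds the right side by $\Lambda^{4r}$. For $r=1/(4\ln\Lambda)$ we get $\varphi(r)\le3$. Hence $\varphi(\rho)-1\le3\rho^2/r^2$ for $|\rho|\le r$, while $\varphi\le\Lambda^2$ everywhere.

Up to our normalization, the projected cost is $\mathbb E_\theta f(G^\top\theta)$, with $\theta$ uniform on $\mathbb S^{d'-1}$. Its mean is $1$. Its variance is $\mathbb E\varphi(\rho)-1$, where $\rho$ is the inner product of two independent copies of $\theta$. Since $\mathbb E\rho^2=1/d'$ and $\mathbb P(|\rho|>r)\le2e^{-d'r^2/2}$, the variance is at most
$$\frac3{d'r^2}+2\Lambda^2e^{-d'r^2/2}\le\frac{\epsilon^2}{20}$$
for $d'\ge C\epsilon^{-2}\log^3n$. Chebyshev's inequality finishes the proof. ∎

### A.6 Proof of Theorem 3

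If $\mu_n=\nu_n$, every instance below has cost zero. Otherwise integrality gives $T\ge1$ in (6).

Let $Q$ be a sufficiently large polynomial in $nd\Delta/\epsilon$. Round $Q$ times the Gaussian quantile function on a fine grid. This gives an integer random variable $\xi$, bounded by a polynomial in $Q$ and computed from $O(\log Q)$ fair bits. It can be coupled with a standard Gaussian so that $\xi/Q$ is within $2/Q$ of it in $L^4$.

**Finitely many slices.** Let $\boldsymbol\xi$ consist of $d$ independent copies of $\xi$. Sorting is nonexpansive in the maximum norm, so
$$|f(g)^{1/p}-f(g')^{1/p}|\le2n\Delta\|g-g'\|_1 .$$
By (6) and $2p\le4$, replacing $g$ by $\boldsymbol\xi/Q$ changes the $L^p$ and $L^{2p}$ norms of $f^{1/p}$ by a factor in $1\pm\epsilon/10$. So the mean of $f$ changes by a factor in $1\pm\epsilon/4$, and the new $L^2$ norm is at most $2\Lambda$ times the new mean.

Take $L=\lceil C\Lambda^2/\epsilon^2\rceil$ pairwise independent copies $\boldsymbol\xi_l$, generated from a seed of $\widetilde O(d)$ bits. Let $\phi_l(x)=\boldsymbol\xi_l^\top x$, shifted to be nonnegative. By Chebyshev's inequality, $V/(LQ^p)$ is an $\epsilon$-estimate of $\mathbb Ef(g)$ with probability at least $0.95$.

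Here $L$ and $R$ are polynomial in $nd\Delta/\epsilon$, and $\beta=\widetilde O(d)$. After dividing $\epsilon$ by a constant, Theorem 2 gives the first term in the minimum. For $p=1$ we use (F1) instead.

**High dimension.** Store a $d'\times d$ matrix of independent copies of $\xi$, with $d'$ as in Proposition 5, and multiply each arriving sample by it. With probability at least $0.99$, every image divided by $Q$ is within $200dd'\Delta/Q$ of the image under the coupled Gaussian matrix. By (6) and the triangle inequality for $SW_p$, the resulting relative error is at most $\epsilon$ for large $Q$.

Proposition 5 thus reduces the problem to an integer instance in dimension $d'=\widetilde O(\epsilon^{-2})$. The memory is
$$\widetilde O\big(dd'+(nd')^{1-1/p}\epsilon^{-2/p}\big)=\widetilde O\big((d+n^{1-1/p})\epsilon^{-2}\big).$$

For $\alpha\ge4$, perform both reductions with a small constant $\epsilon$, apply Theorem 2 with $\alpha/2$, and rescale the output. For $\alpha<4$, rescale a $\frac13$-estimate. In all cases the failure probability is below $1/3$. ∎

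### A.7 Proof of Theorem 4

For data on a coordinate axis, $SW_p^p$ is a known multiple of the one-dimensional cost. So we may take $d=1$.

**Construction.** Fix an integer $t\ge2$ and let $m=\lfloor n/t\rfloor$. Choose $m$ disjoint integer intervals of length $t$ in $[1,2n]$. Alice holds $X\in\{0,1\}^m$ and Bob holds $Y\in\{0,1\}^m$.

- If $X_j=0$, Alice inserts the $t-1$ interior integer points of interval $j$ into both streams.
- If $Y_j=1$, Bob inserts its left endpoint into the first stream and its right endpoint into the second.

Using copies of $0$, Alice pads each stream to $m(t-1)$ samples and Bob pads it to $n$. Each interval contains equally many samples from the two streams, so
$$V=t\sum_jY_j+(t^p-t)\,T,\qquad T=\sum_jX_jY_j .\tag{7}$$
The players can simulate the algorithm with $2rM$ bits of communication. One message suffices when $r=1$.

**Part (i).** Let $t=\lfloor\alpha^{p/(p-1)}\rfloor+1$, and let $Y$ have a single nonzero entry $j$. Then $V$ equals $t$ or $t^p>\alpha^pt$, so Bob learns $X_j$. This requires a message of $\Omega(m)$ bits (Kremer et al., 1999). The second claim follows because twice an $\epsilon$-estimate lies in $[V,3V]$.

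**Part (ii).** Let $t=\lfloor\alpha n^{1/p}\rfloor+1$. Then $V\le n$ if $T=0$, and $V>\alpha^pn$ otherwise. Deciding set disjointness requires $\Omega(m)$ bits (Kalyanasundaram and Schnitger, 1992). In both parts, the claim is trivial if $m=0$.

**Part (iii).** We need a lower bound for estimating $T$. Bounds of this kind appear in Woodruff and Zhang (2012) and Sawettamalya and Yu (2026). We prove the form needed here, using conditional variance as in the latter work and the conditioning of Bar-Yossef et al. (2004).

**Lemma 1.** *Let $0<\vartheta\le\frac12$, and let $W_1,\dots,W_m$ be independent fair bits. Given $W$, let all input bits be independent, with $(X_j,Y_j)$ having means $(\frac12,\vartheta)$ if $W_j=1$ and $(\vartheta,\frac12)$ otherwise. If a protocol uses at most $m/576$ bits, every function $\widehat T$ of its transcript $\Pi$ has $\mathbb E(\widehat T-T)^2\ge\vartheta m/256$.*

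*Proof.* We may assume the protocol is deterministic. A transcript then defines a rectangle of inputs, so $X$ and $Y$ are independent given $(\Pi,W)$. Put
$$\mathsf p_j=\mathbb E[X_j\mid\Pi,W,X_{<j}],\qquad\mathsf q_j=\mathbb E[Y_j\mid\Pi,W,Y_{>j}],$$
and let $T'=\sum_j(X_j-\mathsf p_j)(Y_j-\mathsf q_j)$.

Condition on $(\Pi,W)$. The terms of $T'$ are centered and orthogonal. Moreover, $X_j-\mathsf p_j$ is orthogonal to $X_i$ for $i<j$, and $Y_j-\mathsf q_j$ is orthogonal to $Y_i$ for $i>j$. Only diagonal terms therefore survive in $\operatorname{Cov}(T,T')$, which equals $\operatorname{Var}T'$. By Cauchy–Schwarz, $\operatorname{Var}T\ge\operatorname{Var}T'$. Removing the conditioning gives
$$\mathbb E(\widehat T-T)^2\ge\sum_j\mathbb E\big[\mathsf p_j(1-\mathsf p_j)\,\mathsf q_j(1-\mathsf q_j)\big].\tag{8}$$

By Bayes' rule, the odds of $\mathsf p_j$ are the prior odds of $X_j$ given $W_j$, times a likelihood ratio that depends only on $(\Pi,X_{<j},W_{>j})$. Let $\mathcal A_j$ be the event that this ratio lies outside $[\frac12,2]$. Define $\mathcal B_j$ in the same way for $\mathsf q_j$.

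On $\mathcal A_j\cap\{W_j=1\}$ we have $|\mathsf p_j-\frac12|>\frac16$. Pinsker's inequality gives
$$\mathbb P(\mathcal A_j,W_j=1)\le18\,I(X_j;\Pi\mid W,X_{<j}).$$
The event $O_j=\{X_j=Y_j=0\}$ has probability at least $\frac14$. Given $O_j$, the bit $W_j$ is fair and independent of $\mathcal A_j$. The chain rule therefore yields $\sum_j\mathbb P(\mathcal A_j\cap O_j)\le36H(\Pi)$, and the same holds for $\mathcal B_j$. Thus
$$\sum_j\mathbb P(\mathcal A_j^c\cap\mathcal B_j^c)\ge m/4-72H(\Pi)\ge m/8 .$$

Changing the odds of a Bernoulli variable by a factor in $[\frac12,2]$ at most halves its variance. So on $\mathcal A_j^c\cap\mathcal B_j^c$, the product in (8) is at least $\frac1{16}\vartheta(1-\vartheta)\ge\vartheta/32$. ∎

Let $z=\min\{2^{-13}\epsilon^{-2},cn\}$. If $z<1$, the reduction in part (ii) with $\alpha=3$ already gives the claim. Otherwise let $t$ be the least positive integer with $t^p-t\ge n/z$. Then $t\le C(n/z)^{1/p}$, so $m=\Omega(n^{1-1/p}z^{1/p})$, and $m\ge2z$ if $c$ is small.

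Draw the inputs as in Lemma 1 with $\vartheta=z/m$. Then $\mathbb ET^2\le z/2+z^2/4\le z^2$.

The players run $O(\log n)$ copies of the algorithm and take the median, which fails with probability at most $10^{-3}m^{-2}$. Bob solves (7) for $T$ using this estimate, rounds to the nearest integer in $[0,m]$, and announces the result $\widehat T$. On success, $|\widehat T-T|\le2\epsilon(z+T)$. Hence
$$\mathbb E(\widehat T-T)^2\le16\epsilon^2z^2+10^{-3}<z/256 .$$
The protocol uses $O(rM\log n)$ bits, and by Lemma 1 this exceeds $m/576$. ∎

### A.8 Proof of Theorem 5

Assume $n\ge6$. Let $R=2\lfloor n/6\rfloor$ and $m=\lfloor R^{p-1}\rfloor\le R$. The slices are indexed by pairs in $[m]^2$. The samples are symbols whose value is $0$ in every slice, except as follows:

- $\mathsf a_j$ has value $R/2$ in the slices with second index $j$;
- $\mathsf b_{ij}$ has value $R$ in slice $(i,j)$;
- $\mathsf c_{iy}$, for $y\in[R]$, has value $y$ in the slices whose first index is not $i$.

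A further symbol $\mathsf o$ is $0$ everywhere.

**Construction.** Alice, Bob and Carol hold independent uniform inputs $X\in\{0,1\}^m$, $Y\in[m]^m$ and $I\in[m]$. They write the stream in that order.

- Alice inserts $\mathsf a_j$ into both streams whenever $X_j=1$.
- For each $i$, Bob inserts $\mathsf b_{iY_i}$ into the first stream and $\mathsf o$ into the second.
- Carol inserts $\mathsf c_{I1},\dots,\mathsf c_{IR}$ into both streams.

Using $\mathsf o$, Alice pads each stream to $m$ samples and Carol pads it to $n$.

Slice $(i,j)$ costs nothing unless $j=Y_i$. Slice $(i,Y_i)$ costs $R$ when $i\ne I$. With $J=Y_I$, slice $(I,J)$ costs $R^p$ if $X_J=0$, and $2^{1-p}R^p$ if $X_J=1$. Since $mR\le R^p$, the two possible totals differ by a factor of at least $2/(1+2^{1-p})>1$. An $\epsilon$-estimate with $\epsilon\le c$ therefore reveals $X_J$.

**Communication.** This is a pointer-chasing problem (compare Guha and McGregor, 2009), and we include the short argument. Fix the random bits of an $M$-bit algorithm so that it succeeds with probability at least $2/3$ over the inputs. Let $S_1,S_2,S_3$ be its states after the three parts of the first pass, and let $S_4$ be its state after Alice's part of the second pass. Put $\Pi=(S_1,\dots,S_4,I)$.

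The output is a function of $(\Pi,Y)$. Given $\Pi$, the inputs $X$ and $Y$ are independent, and $Y$ has the same law as it has given $(S_1,S_2)$. Let $\omega_j=|2\,\mathbb P(X_j=1\mid\Pi)-1|$. The success probability is at most $\frac12+\frac12\mathbb E\omega_J$, so $\mathbb E\omega_J\ge\frac13$.

The coordinates of each input are independent, so their mutual informations with a message sum to at most that of the whole input. The information in $\Pi$ about $X$ is at most $4M$, and Pinsker's inequality gives $\frac1m\sum_j\mathbb E\omega_j^2\le8M/m$.

Likewise, the information in $(S_1,S_2)$ about $Y$ is at most $2M$, and $I$ is independent of these variables. So the expected total variation distance between the law of $J$ given $\Pi$ and the uniform law is at most $\sqrt{M/m}$. Therefore
$$\tfrac13\le\mathbb E\omega_J\le\sqrt{8M/m}+\sqrt{M/m},$$
which gives $M\ge m/144=\Omega(n^{p-1})$. ∎
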